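# Arrow's Impossibility Theorem as a Trichotomy of Paradoxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Arrow's Impossibility Theorem says that a non-dictatorial social welfare function satisfying Unrestricted Domain, Unanimity and Independence of Irrelevant Alternatives must sometimes produce an intransitive aggregate. Livson and Prokopenko strengthened the conclusion to a preference cycle through all alternatives [1]. We ask which aggregates are actually forced. Given $k\ge3$ and more than $(k-1)(k-2)$ alternatives, we show that every such function produces, on sets of $k$ alternatives, all members of one of three families: strict orders with one pair reversed, strict orders with one pair tied, or Pareto relations of two strict orders. The bound is optimal for every odd $k\ge5$, and $k=3$ gives Arrow's theorem. Consequently, a condition that ignores labels and passes to subsets can replace transitivity in Arrow's theorem, given enough alternatives, if and only if it forbids a member of each family. We also list the unavoidable aggregates when social indifference is excluded. Finally, for sufficiently many alternatives, we determine which such conditions force an oligarchy, force a dictated pair in a fixed electorate, or preclude anonymity in large electorates.

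## 1 Introduction

Arrow's Impossibility Theorem [2] shows that, on three or more alternatives, no method of aggregating rankings satisfies Unrestricted Domain, Unanimity, Independence of Irrelevant Alternatives (IIA), Non-Dictatorship and Transitivity. D'Antoni [3] and Livson and Prokopenko [1] read it as a generalisation of Condorcet's Paradox: the first four constraints force a preference cycle. Livson and Prokopenko further show that the cycle can be made to span all alternatives.

A spanning cycle specifies only a few of the pairwise comparisons. However, the cycle constructed in [1] comes with all of them specified: it is a strict order whose top and bottom are compared the wrong way round. This raises the question of whether that particular relation is forced and, if not, what is. Equivalently, we may ask how little needs to be forbidden for Arrow's theorem to survive. Our answer is as follows.

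**Formulation 1.** Given enough alternatives, a social welfare function satisfying Unrestricted Domain, Unanimity, IIA and Non-Dictatorship produces all relations of a prescribed size from one of three families: strict orders with one pair reversed, strict orders with one pair tied, and Pareto relations of two strict orders.

Our main result proves Formulation 1 for size $k$ on more than $(k-1)(k-2)$ alternatives, for any number of individuals (Theorem 4.2.1). This bound is optimal for odd $k\ge5$. The key step is to record in a digraph the comparisons that a coalition can win. In the usual proofs of Arrow's theorem, these digraphs are shown to be empty or complete. Here they need not be, and an extremal argument takes the place of that step.

Each of the three families contains all the aggregates of some non-dictatorial function. Hence we obtain a necessary and sufficient test for whether a condition that ignores labels and passes to subsets can replace Transitivity (Theorem 4.2.3). Section 4.3 applies the same approach to aggregates without indifference, oligarchies, dictated pairs and anonymity.

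## 2 Background

### 2.1 Arrow's Impossibility Theorem

Throughout, there is a finite set $\mathcal A$ of $A\ge3$ alternatives and a finite set of $N\ge2$ individuals. A **weak order** is a complete and transitive relation, and a **strict order** is a weak order without ties. A **profile** assigns a weak order, or ballot, to each individual. A **social welfare function** maps profiles to complete relations, called aggregates. We write $a\succ b$ for strict aggregate preference, $a\sim b$ for indifference, and $a\succeq b$ for either.

As in [1], the **row** of a profile on a pair of alternatives lists the individual preferences on that pair. It is **strict** if nobody is indifferent.

**Definition 2.1.1.** A social welfare function is a **rule** if it satisfies:

- **Unrestricted Domain:** it is defined on all profiles.
- **Unanimity:** if everybody strictly prefers $a$ to $b$, then $a\succ b$.
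- **IIA:** the aggregate on each pair depends only on the row on that pair.

A set of individuals, or **coalition**, is **decisive** if $a\succ b$ whenever all its members strictly prefer $a$ to $b$. An individual $i$ is a **dictator** if $\{i\}$ is decisive.

**Theorem 2.1.2 (Arrow [2]).** A rule whose aggregates are all transitive has a dictator.

### 2.2 Weakenings of Transitivity

If only $\succ$ must be transitive, Sen's Pareto extension rule avoids dictatorship [4], but Gibbard showed that an oligarchy remains [5]. The closest predecessors of our classification are the theorems of Blau [6] and of Blair and Pollak [7]. They recover dictatorship for semiorders and interval orders on at least four alternatives, and for related conditions on chains of preferences. These results give sufficient conditions for dictatorship or oligarchy, whereas we seek necessary and sufficient ones.

General results are also known when individuals and society obey the *same* constraint [8–11]. In our setting, individuals keep their weak orders and only the constraint on society varies.

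### 2.3 Livson and Prokopenko's Approach

A **total preference cycle** is a chain $a_1\succeq a_2\succeq\dots\succeq a_A\succeq a_1$ through all alternatives with at least one strict link. Every non-dictatorial rule has an aggregate containing one [1, Theorem 4.3.2]. The proof encodes complete relations as $\{0,e,1\}$-valued tuples and constructs the tuple $(1,\dots,1)$, or a variant with one indifference. We give these two relations names.

**Definition 2.3.1 (Broken Chains).** For $k\ge3$, start from the strict order $v_1\succ\dots\succ v_k$. The relation $R_k$ replaces the single comparison $v_1\succ v_k$ by $v_k\succ v_1$. The relation $E_k$ replaces it by $v_1\sim v_k$.

In particular, $R_3$ is Condorcet's cycle.

## 3 Framework

### 3.1 Patterns and Rationality Conditions

**Definition 3.1.1.** A **pattern** is a complete relation on a finite set, considered up to relabelling. A rule **produces** a pattern if it is the restriction of some aggregate to some set of alternatives.

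A **rationality condition** is a class $\mathcal C$ of patterns that is closed under restriction. A rule **satisfies** $\mathcal C$ if all its aggregates belong to $\mathcal C$.

Transitivity, acyclicity and the conditions of Section 2.2 on social preferences are all of this kind.

By IIA, to produce a pattern it suffices to specify the ballots on the relevant alternatives. We list ballots from best to worst. A set appearing in such a list denotes a consecutive block, ordered internally in the same strict way by everybody.

### 3.2 Three Families of Paradoxes

The **Pareto relation** of some strict orders has $a\succ b$ when all of them rank $a$ above $b$, and $a\sim b$ when they disagree.

**Definition 3.2.1.** We define three rationality conditions.

- **Rev** consists of strict orders with at most one comparison reversed.
- **Tie** consists of strict orders with at most one comparison replaced by indifference.
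- **Par** consists of the Pareto relations of two strict orders.

A subscript $k$ selects the members with exactly $k$ elements.

None of the families includes another. Indeed, $R_3$ lies only in **Rev**, $E_3$ lies only in **Tie**, and the fully tied triple lies only in **Par**.

In all our examples, $L_i$ denotes the ballot of individual $i$ after its ties have been broken by a fixed strict order. This tie-breaking respects Unanimity and IIA.

**Example 3.2.2.** Fix alternatives $a\ne b$. For all $A$ and $N$, the following rules have no dictator and satisfy **Rev**, **Tie** and **Par**, respectively.

1. Follow $L_2$ on $\{a,b\}$ and $L_1$ on all other pairs.
2. Follow $L_1$, except that $a\sim b$ when $L_1$ and $L_2$ disagree on this pair.
3. Output the Pareto relation of $L_1$ and $L_2$.

### 3.3 Coalition Digraphs

Our digraphs have no loops, but may have arcs in both directions. A digraph is **complete** if every ordered pair of distinct vertices is an arc. Such a pair that is not an arc is a **non-arc**.

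**Definition 3.3.1.** Let $X$ be a coalition with complement $\bar X$. The digraph $G_X$ on $\mathcal A$ has an arc $(a,b)$ if $a\succ b$ on the row where $X$ strictly prefers $a$ and $\bar X$ strictly prefers $b$. We call $X$ **winning** if $G_X$ is complete. We write $G'_X$ for $G_{\bar X}$ with its arcs reversed.

Thus, on this row, $(a,b)\in G_X$ means that $X$ prevails and $(a,b)\in G'_X$ means that $\bar X$ prevails. If neither holds, the outcome is a tie.

**Definition 3.3.2.** A digraph is **$m$-limited** if, for every non-arc $(a,b)$, there are at most $m$ vertices $c$ such that $(a,c)$ or $(c,b)$ is an arc.

Reversing all arcs preserves this property.

**Note 3.3.3.** On at least three vertices, any ordered pair of distinct vertices can be turned into any other by changing one entry at a time. For $c\notin\{a,a'\}$, use $(a,b),(a,c),(a',c),(a',b')$.

## 4 Results

### 4.1 Properties of Social Welfare Functions

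We first show that one broken chain yields its whole family. We then describe the rules that produce no broken chain of a given size.

**Lemma 4.1.1.** If a rule produces $R_k$, then it produces every pattern obtained from a strict order on at most $A$ elements by reversing a pair with at most $k-2$ elements between them. In particular, it produces all of $\mathbf{Rev}_k$. The same holds for $E_k$, tied pairs and $\mathbf{Tie}_k$.

*Proof.* Take a profile yielding the broken chain on $v_1,\dots,v_k$. To leave $j$ elements between the exceptional pair, keep the ballots on $v_1,\dots,v_{j+1},v_k$. Have everybody place the required further alternatives above and below these in a common order. IIA and Unanimity give the result. Strict orders themselves are produced by Unanimity. ∎

**Lemma 4.1.2.** Let $3\le k\le A$, and suppose that a rule produces neither $R_k$ nor $E_k$. Then:

1. Every $G_X$, and hence every $G'_X$, is $(k-3)$-limited.
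2. The winning coalitions are exactly the supersets of a nonempty coalition $O$.
3. $O$ is decisive.
4. If $X$ or $\bar X$ is winning for every $X$, then the rule has a dictator.

*Proof.* (1) Suppose that a non-arc $(a,b)$ of $G_X$ has $k-2$ alternatives $c$ as in Definition 3.3.2. None of them is $a$ or $b$. Let $S$ contain those with $(a,c)\in G_X$, and let $T$ contain the rest, so that $(c,b)\in G_X$ for $c\in T$. Consider the ballots
$$X:\ a,S,T,b\qquad\qquad \bar X:\ S,b,a,T.$$
The coalitions disagree only on $a$ versus $S$, on $T$ versus $b$, and on $a$ versus $b$. The coalition $X$ wins the first two kinds of comparison, but not the last. The aggregate is therefore $R_k$ or $E_k$, a contradiction.

(2) We adapt the classical filter argument [12]. Let $X,Y$ be winning, let $X\cap Y\subseteq Z\subseteq X\cup Y$, and suppose that $(a,b)$ is a non-arc of $G_Z$. Take a block $M$ of $k-2$ further alternatives and the following ballots.

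| Individuals | Ballot |
|---|---|
| $X\cap Y$ | $a,M,b$ |
| $X\setminus Y$ | $a,b,M$ if in $Z$, and $b,a,M$ otherwise |
| $Y\setminus X$ | $M,a,b$ if in $Z$, and $M,b,a$ otherwise |
| all others | $b,M,a$ |

The supporters of $a$ over $M$, of $M$ over $b$, and of $a$ over $b$ are exactly $X$, $Y$ and $Z$. The aggregate is again $R_k$ or $E_k$, so $Z$ must be winning.

Taking $Z=X\cap Y$ shows that winning coalitions are closed under intersection. Taking $Y$ to be everybody shows that they are closed under supersets. By Unanimity, the full coalition is winning and the empty coalition is not. Hence we may take $O$ to be the intersection of all winning coalitions.

(3) Suppose that all of $O$ strictly prefer $a$ to $b$ in some row, yet $a\succ b$ fails. Let $O$ vote $a,M,b$. Let everybody else put $M$ first, followed by $a$ and $b$ arranged or tied as in that row. Then $a$ beats $M$ because $O$ is winning, and $M$ beats $b$ by Unanimity. Once more we obtain $R_k$ or $E_k$.

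(4) Take $i\in O$. The complement of $\{i\}$ is not winning, so $\{i\}$ is. Thus $O=\{i\}$, and $i$ is a dictator by (3). ∎

The remaining ingredient concerns only digraphs. It is proved in Appendix A.

**Lemma 4.1.3.** Let $m\ge0$, and let $G_1,G_2$ be $m$-limited digraphs on the same $n>(m+1)(m+2)$ vertices. If neither is complete, then there are distinct vertices $v_1,\dots,v_{m+3}$ such that $(v_i,v_j)\notin G_1\cup G_2$ for all $i<j$.

### 4.2 The Trichotomy

**Theorem 4.2.1.** Let $k\ge3$ and $A>(k-1)(k-2)$. Every rule without a dictator produces all of $\mathbf{Rev}_k$, all of $\mathbf{Tie}_k$, or all of $\mathbf{Par}_k$.

*Proof.* Note that $A\ge k$. By Lemma 4.1.1, we may assume that the rule produces neither $R_k$ nor $E_k$. By Lemma 4.1.2(4), there is a coalition $X$ such that neither $X$ nor $\bar X$ is winning. Then $G_X$ and $G'_X$ are $(k-3)$-limited and neither is complete.

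Lemma 4.1.3 gives $v_1,\dots,v_k$ such that $(v_i,v_j)$ lies in neither digraph whenever $i<j$. Let $X$ vote $v_1,\dots,v_k$, and let $\bar X$ vote any common strict order. Agreements are followed by Unanimity, and every disagreement ends in a tie. The aggregate is thus the Pareto relation of the two orders. Up to relabelling, every member of $\mathbf{Par}_k$ arises in this way. ∎

For $k=3$, each family contains an intransitive pattern, so we recover Theorem 2.1.2 for all $A\ge3$. We next show that the quadratic bound is needed.

**Proposition 4.2.2.** Let $k\ge5$ and $N\ge2$. The conclusion of Theorem 4.2.1 fails for $A=(k-1)(k-2)$ if $k$ is odd, and for $A=(k-1)(k-3)$ if $k$ is even.

*Proof.* Put $h=\lfloor(k-3)/2\rfloor$, and divide the alternatives into $k-1$ copies of $\mathbb Z_{2h+1}$. Say that $a$ has *priority* over $b$ if they lie in the same copy and $b-a\in\{1,\dots,h\}$. Follow $L_1$ and $L_2$ where they agree. Where they disagree, follow priority within a copy and declare a tie between copies. This is a rule without a dictator.

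Alternatives in the same copy are never tied. Hence the fully tied member of $\mathbf{Par}_k$ is not produced.

Now suppose that $a\succ b$ fails, so that $L_1$ or $L_2$ ranks $b$ above $a$. Whenever $a\succ c\succ b$, that order opposes one of these two comparisons. Therefore $a$ has priority over $c$, or $c$ has priority over $b$. There are at most $2h<k-2$ such $c$, so neither $R_k$ nor $E_k$ is produced. ∎

We can now determine which rationality conditions may replace Transitivity.

**Theorem 4.2.3.** For a rationality condition $\mathcal C$, the following are equivalent.

1. $\mathcal C$ omits a member of each of **Rev**, **Tie** and **Par**.
2. For all sufficiently large $A$ and every $N$, every rule satisfying $\mathcal C$ has a dictator.
3. For some $A\ge3$ and $N\ge2$, every rule satisfying $\mathcal C$ has a dictator.

If the three omitted patterns have at most $k$ elements, where $k\ge3$, then $A>(k-1)(k-2)$ suffices in (2).

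*Proof.* Assume (1). Add elements on top of each omitted pattern until it has $k$ elements. The result lies in the same family and is still omitted, because $\mathcal C$ is closed under restriction. Theorem 4.2.1 now gives (2), which implies (3). If (1) fails, then $\mathcal C$ includes one of the three families, and Example 3.2.2 shows that (3) fails. ∎

**Example 4.2.4.** Let $\mathcal C_d$ require that no pair of alternatives lies in more than $d$ intransitive triples, so that $\mathcal C_0$ is Transitivity. Already $\mathcal C_2$ permits strict total preference cycles of every length: reverse all consecutive comparisons in a strict order.

Nevertheless, $\mathcal C_d$ omits $R_{d+3}$, $E_{d+3}$, and the Pareto relation of
$$a,b,c_1,\dots,c_{d+1}\qquad\text{and}\qquad c_{d+1},\dots,c_1,a,b.$$
Hence $\mathcal C_d$ forces a dictator whenever $A>(d+1)(d+2)$.

A particular condition may need fewer alternatives than the uniform bound. For instance, interval orders omit $R_3$, $E_3$ and a member of $\mathbf{Par}_4$. Our bound is then seven alternatives, while four are known to suffice [6, 7].

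### 4.3 Further Insights into Unavoidable Aggregates

Since **Rev** and **Par** share only the strict orders, no single intransitive pattern is forced on all non-dictatorial rules. This changes for **resolute** rules, whose aggregates never tie distinct alternatives.

**Theorem 4.3.1.** Fix $A\ge3$ and $N\ge2$. A pattern with $A$ elements is produced by every resolute rule without a dictator if and only if it is a strict order, or is obtained from one by reversing a pair with at most $\lfloor A/2\rfloor$ elements between them.

*Proof.* Put $k=\lfloor A/2\rfloor+2\le A$. For sufficiency, by Lemma 4.1.1 we need only produce $R_k$. Suppose that a resolute rule without a dictator does not. It cannot produce $E_k$ either, so Lemma 4.1.2 gives an $X$ for which $G_X$ and $G'_X$ are $(k-3)$-limited and not complete.

By resoluteness, these digraphs partition the ordered pairs, so both have arcs. By Note 3.3.3, some arc of one shares its first entry or its second entry with an arc of the other. Suppose that they share the first entry $a$, the other case being symmetric. In each digraph a non-arc leaves $a$, so $a$ has out-degree at most $k-3$. This gives the contradiction
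$$A-1\le2(k-3)\le A-2.$$

For necessity, the first rule of Example 3.2.2 shows that the pattern lies in **Rev**. For a second rule, fix a set $S$ of $\lceil A/2\rceil$ alternatives. Follow $L_2$ on pairs inside $S$, and $L_1$ on all other pairs. This rule is resolute and has no dictator.

A cyclic triple has exactly two elements in $S$, since otherwise a single order decides all three comparisons. Hence each pair lies in at most $\max(A-|S|,|S|-1)=\lfloor A/2\rfloor$ cyclic triples. But a reversed pair with $j$ elements between them lies in $j$ cyclic triples. ∎

**Note 4.3.2.** For $A\ge5$, the second rule produces neither $R_A$ nor $E_A$. The proof of [1, Lemma 4.3.1] extends a cycle on three alternatives to the tuple $(1,\dots,1)$ before neutrality has been established, and this rule shows that the extension is not automatic. The total cycle theorem itself is unaffected: Proposition A.3 proves it without that step.

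We finish by replacing Non-Dictatorship with three stronger requirements.

**Definition 4.3.3.** An individual has a **veto** if $b\succ a$ never holds when that individual strictly prefers $a$ to $b$. A rule is **oligarchic** if it has a decisive coalition whose members all have a veto. A pair is **dictated** if some individual's strict preferences on that pair are always followed. A rule is **anonymous** if permuting the ballots never changes the aggregate.

**Definition 4.3.4.** We define six further rationality conditions.

- **Star:** the Pareto relation of strict orders $L_1,L_2$, except that at most one element is compared with all others according to $L_1$.
- **Adj:** the Pareto relation of $L_1,L_2$, except that at most one pair, consecutive in $L_2$, is ordered opposite to $L_1$.
- $\mathbf{Rev}^*$ and $\mathbf{Tie}^*$: a strict order whose elements are partitioned into arbitrary classes, with all comparisons inside classes reversed or tied, respectively.
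- **Poset:** all patterns whose strict part is transitive.
- **Quo:** a strict order in which the comparisons of a transitive subrelation are reversed.

**Theorem 4.3.5.** Let $\mathcal C$ be a rationality condition.

1. If $\mathcal C$ includes **Rev**, **Tie**, **Star** or **Adj**, then for all $A,N$ it is satisfied by a non-oligarchic rule. Otherwise, for all sufficiently large $A$ and every $N$, every rule satisfying $\mathcal C$ is oligarchic.
2. If $\mathcal C$ includes $\mathbf{Rev}^*$, $\mathbf{Tie}^*$ or **Par**, then for all $A,N$ it is satisfied by a rule with no dictated pair. Otherwise, once $A$ is sufficiently large in terms of $\mathcal C$ and $N$, every rule satisfying $\mathcal C$ has a dictated pair.
3. If $\mathcal C$ includes **Poset** or **Quo**, then for all $A,N$ it is satisfied by an anonymous rule. Otherwise, there are $A_0,N_0$ such that no anonymous rule with $A\ge A_0$ and $N\ge N_0$ satisfies $\mathcal C$.

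The proof is in Appendix A. Part 1 determines the scope of Gibbard's theorem on large sets of alternatives. Part 3 says that a condition compatible with anonymity at all sizes must already admit the Pareto extension rule, or the rule that keeps a status quo order unless everybody objects.

## 5 Conclusion

We have identified three families of aggregates, one of which every non-dictatorial rule must produce when there are enough alternatives. Two are generated by the cycles appearing in Livson and Prokopenko's construction, and the third comes from the Pareto relation of two individuals. Together they determine which rationality conditions can replace Transitivity in Arrow's theorem. Similar finite lists govern oligarchy, dictated pairs and anonymity.

Two questions remain. For even $k\ge6$, we only locate the least sufficient number of alternatives in Theorem 4.2.1 between $(k-1)(k-3)+1$ and $(k-1)(k-2)+1$. Also, our classifications require closure under restriction, so they do not cover requirements imposed only on the full set of alternatives.

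## A Proofs and Supplementary Results

A **hub** of a digraph on $n$ vertices is a vertex with out-degree $n-1$ or in-degree $n-1$.

**Lemma A.1.** In an $m$-limited digraph that is not complete, there are at most $m+2$ hubs, and every other vertex has in-degree and out-degree at most $m$.

*Proof.* For a non-arc $(a,b)$, every hub other than $a,b$ is among the vertices counted in Definition 3.3.2. A vertex that is not a hub has a non-arc leaving it and a non-arc entering it. These bound its out-degree and in-degree, respectively. ∎

**Lemma A.2.** An $m$-limited digraph with no hubs on $n\ge m^2+2m+3$ vertices has at most $mn/2$ arcs.

*Proof.* Let $D\le m$ be the largest in-degree or out-degree. If $2D\le m$, we are done. Otherwise put $d=2D-m$, so that $1\le d\le m$. After reversing all arcs if necessary, some vertex $a$ has a set $S$ of $D$ out-neighbours.

At most $D(D+1)$ arcs end in $S\cup\{a\}$, and at most $D^2$ arcs start in $S$. For $b\notin S\cup\{a\}$, the pair $(a,b)$ is a non-arc, so $b$ has at most $m-D$ in-neighbours outside $S$. The number of arcs is therefore at most
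$$D(D+1)+D^2+(n-D-1)(m-D)=\frac{mn}2-\frac d2\bigl(n-\varphi(d)\bigr),$$
where
$$\varphi(d)=\frac{m^2}{2d}+2m+\frac{3d}2+2.$$
The function $\varphi$ is convex on $[1,m]$. Since $m\ge1$, both $\varphi(1)=m^2/2+2m+7/2$ and $\varphi(m)=4m+2$ are at most $m^2+2m+3$. Hence $\varphi(d)\le n$. ∎

**Proof of Lemma 4.1.3.** If $m=0$, changing one entry of a non-arc gives another non-arc. By Note 3.3.3 both digraphs are empty, and any three vertices will do.

Let $m\ge1$, so that $n\ge m^2+3m+3\ge2m+4$. By Lemma A.1, $G_i$ has at least $m+2$ non-hubs, each of out-degree at most $m$. Thus it has a non-arc between two non-hubs. Every hub is counted for this non-arc, so the number $h_i$ of hubs of $G_i$ is at most $m$. Put $m_i=m-h_i$ and $h=h_1+h_2$.

Delete the hubs of both digraphs, leaving $n'\ge n-h$ vertices. What remains of $G_i$ is $m_i$-limited, because its $h_i$ hubs were counted for every remaining non-arc. It has no hubs, because its degrees are at most $m<n'-1$. Moreover,
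$$n'\ge m^2+2m+3-h_i\ge m_i^2+2m_i+3.$$
By Lemma A.2, the union of the two remaining digraphs has average out-degree at most $(m_1+m_2)/2=m-h/2$.

We now use the random ordering argument behind the Caro–Wei bound [13]. Order the remaining vertices uniformly at random, and keep those that come after all their out-neighbours in the union. A vertex of out-degree $d$ is kept with probability $1/(d+1)$. By convexity, the expected number kept is at least
$$\frac{n-h}{m+1-h/2}>m+2.$$
The inequality holds because $(m+2)(m+1-h/2)\le(m+1)(m+2)-h<n-h$. Some order therefore keeps at least $m+3$ vertices, and no arc leads from a kept vertex to a later one. ∎

**Proposition A.3.** Every rule without a dictator has an aggregate containing a total preference cycle with at most two indifferent links.

*Proof.* We may assume that neither $R_A$ nor $E_A$ is produced. Lemma 4.1.2(4) gives an $X$ such that neither $G_X$ nor $G'_X$ is complete.

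Some non-arc $p$ of $G_X$ differs in exactly one entry from a non-arc $q$ of $G'_X$. Otherwise, changing one entry of a non-arc of $G_X$ would always give an arc of $G'_X$, which is again a non-arc of $G_X$. Note 3.3.3 would then make $G'_X$ complete.

If $p=(a,b)$ and $q=(a,c)$, let $M$ list all alternatives except $a$, starting at $c$ and ending at $b$. The ballots $a,M$ for $X$ and $M,a$ for $\bar X$ give $a\succeq c\succ\dots\succ b\succeq a$. If $p=(b,a)$ and $q=(c,a)$, reversing these ballots gives $a\succeq b\succ\dots\succ c\succeq a$. ∎

**Proof of Theorem 4.3.5(1).** We first give the rules.

- For **Rev**, use the first rule of Example 3.2.2. Nobody has a veto.
- For **Tie**, use the second rule of that example. For **Star**, apply its definition to $L_1,L_2$ with a fixed exceptional alternative. In both cases only individual 1 has a veto, and $\{1\}$ is not decisive.
- For **Adj**, let $a,b$ be consecutive in the tie-breaking order. Output the Pareto relation of $L_1,L_2$, but order $\{a,b\}$ opposite to $L_1$ whenever individual 2 is indifferent between them. In that event they are consecutive in $L_2$. Individual 1 belongs to every decisive coalition but has no veto.

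Now suppose that $\mathcal C$ includes none of the four families. By adding elements on top, choose omitted members of a common size $k\ge3$. We may arrange that the omitted $t\in\mathbf{Star}$ has an exceptional element and that the omitted $t'\in\mathbf{Adj}$ has an exceptional pair. Below, $L_1,L_2$ denote the orders defining whichever pattern is being produced.

Let a rule on $A\ge4k^2$ alternatives satisfy $\mathcal C$. By Lemma 4.1.1, Lemma 4.1.2 applies. We claim that every $G_X$ is empty or complete.

Suppose that $G_X$ is neither, so that $G_{\bar X}$ is not complete either. Call two alternatives *linked* if an arc of either digraph joins them. Call an alternative *ordinary* if it is a hub of neither. By Lemma A.1, all but at most $2(k-1)$ alternatives are ordinary, and each ordinary alternative is linked to at most $4(k-3)$ others. Since $A\ge4k^2$, the following choices can be made greedily.

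*Case 1: $a$ is a hub of $G_Y$ for some $Y\in\{X,\bar X\}$.* Choose $k-1$ pairwise unlinked ordinary alternatives. Identify these and $a$ with the elements of $t$, with $a$ exceptional. Let $Y$ vote $L_1$. Let $\bar Y$ vote $L_2$, with $a$ moved to the bottom if it has full out-degree in $G_Y$, and to the top otherwise. Then $Y$ wins all disagreements involving $a$, and all other disagreements end in ties. This produces $t$.

*Case 2: there are no hubs.* Take $(a,b)\in G_X$ and $k-2$ further alternatives, linked neither to each other nor to $a$ or $b$. Identify $\{a,b\}$ with the exceptional pair of $t'$, with $b$ above $a$ in $L_1$. We may assume that $a$ is above $b$ in $L_2$, since exchanging consecutive elements affects no other pair. If $X$ votes $L_2$ and $\bar X$ votes $L_1$, the rule produces $t'$.

Both cases are contradictions, which proves the claim. Thus, on strict rows, $a\succ b$ holds exactly when all of the decisive coalition $O$ prefer $a$ to $b$.

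Finally, suppose that $i\in O$ strictly prefers $b$ to $a$ in a row yielding $a\succ b$. Since $O$ is decisive, $O\ne\{i\}$. Identify $\{a,b\}$ with the exceptional pair of $t'$ as before. Let $i$ vote $L_1$, and let everybody else vote $L_2$ with the consecutive pair $a,b$ arranged or tied as in that row. All other rows are strict, so this produces $t'$. Hence every member of $O$ has a veto. ∎

The last two proofs use Ramsey's theorem [14]: for all $k$ and $r$, any colouring of the pairs of a sufficiently large set with $r$ colours has $k$ elements whose pairs share one colour.

**Proof of Theorem 4.3.5(2).** For **Par**, use Example 3.2.2. For $\mathbf{Rev}^*$ or $\mathbf{Tie}^*$, follow $L_1$, but reverse or tie every pair on which individual 2 is indifferent. None of these rules has a dictated pair.

Conversely, choose $k\ge3$ such that $\mathcal C$ omits a $k$-element member of each family, and consider a rule with no dictated pair. Enumerate the alternatives, and colour each pair by its map from rows to outcomes, with the earlier alternative written first. The number of colours depends only on $N$. For large $A$, we may therefore restrict to $k$ alternatives, enumerated by an order $L_0$, whose pairs all have the same map. We show that the rule produces all $k$-element members of one family.

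If some strict row yields a tie, let $X$ be the individuals agreeing with $L_0$ in that row. Letting $X$ vote $L_0$ and $\bar X$ vote any common strict order produces $\mathbf{Par}_k$. So assume that strict rows never yield ties.

Take any strict order $L$ on $k$ elements and any partition into classes. Let $L^+$ and $L^-$ list the classes as consecutive blocks, in opposite orders to each other, with each class ordered opposite to $L$. The pairwise majority relation of $L,L^+,L^-$ is the corresponding member of $\mathbf{Rev}^*$.

Each $G_X$ is now empty, complete, $L_0$ or the reverse of $L_0$. In the last two cases $G_{\bar X}=G_X$, so this order settles every disagreement between $X$ and $\bar X$. Identify it with $L$, and let the two coalitions vote $L^+$ and $L^-$. This produces all of $\mathbf{Rev}^*_k$.

We may thus assume that exactly one of $X,\bar X$ is winning for every $X$. Take a minimal winning coalition. If it has at least two members, split it into two nonempty parts. These parts and its complement are three non-winning coalitions, so any two of them together are winning. Letting them vote $L,L^+,L^-$ again produces all of $\mathbf{Rev}^*_k$.

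Otherwise, some $\{i\}$ is winning. As no pair is dictated, there is a row on which a strict preference of $i$ is reversed or tied. Identify $L$ with $L_0$ or its reverse, according to that preference, and let $i$ vote $L$. Let all others list the classes as blocks in a common order. Inside the classes, let each of them follow $L$, oppose $L$ or be indifferent, as in the chosen row. The aggregate follows $L$ between classes and is uniformly reversed or tied inside them. This produces all of $\mathbf{Rev}^*_k$ or all of $\mathbf{Tie}^*_k$. ∎

**Proof of Theorem 4.3.5(3).** The Pareto relation of $L_1,\dots,L_N$ defines an anonymous rule satisfying **Poset**. Following a fixed order, except where all of $L_1,\dots,L_N$ oppose it, defines one satisfying **Quo**.

Conversely, suppose that $\mathcal C$ omits a $k$-element member of each family, where $k\ge3$. Put $K=\binom k2$ and $N_0=K^2+K$. Given an anonymous rule with $N\ge N_0$, put $B=\lfloor N/N_0\rfloor$. Let $T$ be the set of integers in $[KB,N-KB]$ congruent to $0$ or $N$ modulo $B$. Then $|T|\le4N_0$, consecutive elements of $T$ differ by at most $B$, and $T$ is invariant under $t\mapsto N-t$.

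Enumerate the alternatives. By anonymity, the outcome of a strict row on a given pair depends only on the number $t$ of individuals opposing the enumeration. Colour each pair by its outcomes for $t\in T$. There are at most $3^{4N_0}$ colours. Hence, for $A\ge A_0(k)$, we obtain $k$ alternatives, enumerated by an order $L$, with a common outcome function $g:T\to\{0,e,1\}$. The values mean that $L$ is followed, tied or reversed, respectively.

*Case 1: $g$ is not constant.* Choose $t,t+d\in T$ with $0<d\le B$ and $g(t)\ne g(t+d)$. We use McGarvey's construction [15]. If $a$ precedes $b$ in $L$, the two ballots
$$b,a,c_1,\dots,c_{k-2}\qquad\text{and}\qquad c_{k-2},\dots,c_1,b,a$$
oppose $L$ twice on $\{a,b\}$ and once on every other pair.

Given any set $F$ of pairs, take $d$ copies of these two ballots for each pair in $F$. Add $t-d|F|$ copies of the reverse of $L$ and $N-t-d|F|$ copies of $L$. Both numbers are nonnegative because $d|F|\le KB$. There are $N$ ballots, with $t+d$ opposing $L$ on each pair in $F$ and $t$ on every other pair.

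Thus every assignment of the two outcomes $g(t),g(t+d)$ to the pairs is produced. If they are $0$ and $1$, this includes $\mathbf{Quo}_k$. If one is $e$, it includes $\mathbf{Poset}_k$, since every partial order extends to a strict order.

*Case 2: $g$ is constant.* By the symmetry of $T$, we may reverse $L$ if necessary so that the constant is $e$ or $1$. Let $P$ be any transitive subrelation of $L$. For each comparison in $L\setminus P$, choose a strict order that extends $P$ and opposes that comparison. This is possible because the pair is incomparable in $P$. Give each of these at most $K$ orders to $KB$ individuals, and give $L$ to the rest.

The comparisons in $P$ are unanimous. On every other pair, the number opposing $L$ is a multiple of $B$ between $KB$ and $K^2B\le N-KB$, so it lies in $T$. If the constant is $e$, the aggregate has strict part $P$, and we obtain all of $\mathbf{Poset}_k$. If it is $1$, the aggregate follows the reverse of $L$ except on $P$, and we obtain all of $\mathbf{Quo}_k$.

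In both cases the rule fails to satisfy $\mathcal C$. ∎
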